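# SPECTRAL CLUSTERING TAKES Θ(√log n) MATRIX–VECTOR PRODUCTS FOR FIXED k AND CONSTANT SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral clustering algorithms based on the power and Nyström methods use order $\log n$ matrix–vector products, even for two clusters. We determine how many products are needed when they are exact and all other computation is free. We consider weighted graphs with a fixed number $k$ of almost-balanced clusters, $\lambda_{k+1}=\Omega(1)$, and $\Upsilon(k)\ge\Upsilon$, where $\Upsilon$ lies between a large constant and $2^{\sqrt{\log n}}$. We construct such graphs on which no adaptive algorithm using $o(\sqrt{\log n})$ products beats random guessing. We also prove that $O(\sqrt{\log n})$ products always suffice to approximate the spectral embedding and misclassify only an $O(1/\Upsilon)$ fraction of the volume.

## 1 INTRODUCTION

Spectral clustering partitions a graph by running $k$-means on its bottom $k$ Laplacian eigenvectors. For almost-balanced clusters it misclassifies an $O(1/\Upsilon(k))$ fraction of the volume, where $\Upsilon(k)$ measures how well the clusters are separated (Macgregor & Sun, 2022). The SCNM algorithm (Anonymous, 2027) reaches this guarantee by approximating the eigenvectors in two stages:

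1. Sample $O(k^2)$ landmark vertices, and compute the distribution of an $O(\log n)$-step lazy random walk from each.
2. Extract an embedding from these columns by the Nyström method.

SCNM therefore reads the graph through $O(k^2\log n)$ matrix–vector products. The factor $\log n$ also appears in the power method, and it is unavoidable for general symmetric matrices (Simchowitz et al., 2018). The hard matrices have negative entries, however, and do not come from graphs. This leaves the following question:

*How must the number of products grow with $n$, if an arbitrary algorithm is to match the guarantee of SCNM?*

We show that the answer is $\Theta(\sqrt{\log n})$, for fixed $k$, constant $\lambda_{k+1}$, and any promised lower bound on $\Upsilon(k)$ between a large constant and $2^{\sqrt{\log n}}$ (Theorem 3.1). The lower bound allows adaptive real queries, exact answers and unlimited computation. The matching algorithm, which also uses unlimited computation, runs many short walks and encodes all of them in the same few products.

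### 1.1 Related Work

The parameter $\Upsilon(k)$ is due to Peng et al. (2017). Under a constant spectral gap, block power and Krylov methods approximate the embedding with $O(k\log n)$ products (Boutsidis et al., 2015; Musco & Musco, 2015). Macgregor (2023) clusters to constant accuracy with $O(\log k\log n)$ products when the clusters also have conductance $O(1/\log n)$. We know of no earlier $o(\log n)$ bound for general weighted graphs.

The closest lower bound is the $\Omega(k\log n)$ bound of Simchowitz et al. (2018) for the leading eigenspace of a symmetric matrix with constant gap. We borrow their plan of showing that information grows at most geometrically. Our algorithm shows that their bound does not extend to well-clustered graphs. Sun et al. (2019) study graph problems in the matrix–vector model, with a connectivity lower bound for one-sided products with a biadjacency matrix. Auza & Lee (2021) note that one product with the full adjacency matrix solves those instances, and they find a spanning forest with $O(\log^4n)$ products.

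Several ingredients have precedents. Overlaps of random walks underlie sublinear clustering oracles (Gluch et al., 2021). Our decoder is a polynomial version of the three-moment test for a single nonzero coordinate (Ganguly, 2007), analysed with the Gelfond–Shnirelman integrality argument. We also use empirical covers tested on fresh samples (Buescher & Kumar, 1996), and outlier removal (Dunagan & Vempala, 2004).

## 2 PRELIMINARIES

### 2.1 Notation

Let $G$ be an undirected graph on $n$ vertices with nonnegative real weights and positive degrees. Its adjacency and degree matrices are $A_G$ and $D_G$. Its normalized Laplacian has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$.

Put $\pi(v)\triangleq d_G(v)/\mathrm{vol}(G)$. For functions on the vertices, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ refer to $L^2(\pi)$ and $L^1(\pi)$. A kernel $Q$ acts by $(Qf)(u)=\langle Q(u,\cdot),f\rangle$, and its Hilbert–Schmidt norm satisfies $\|Q\|_{\rm HS}^2=\mathbb E_{u,v\sim\pi}Q(u,v)^2$.

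We fix $k\ge2$ and $\lambda\in(0,1)$, and implicit constants may depend on both. We take $n$ large, and "whp" means with probability $1-o(1)$. With $\log=\log_2$, set

$$t\triangleq\lceil\sqrt{2\log n}\rceil,\qquad\tau\triangleq2^t.$$

Fixed powers of $\log n$ are $\tau^{o(1)}$, and fixed powers of $\tau$ are $n^{o(1)}$.

### 2.2 Spectral Clustering

Let $\rho(k)$ be the minimum, over partitions into $k$ nonempty sets, of the largest conductance of a part. Let $\{S_i\}_{i=1}^k$ attain it, and put $\Upsilon(k)\triangleq\lambda_{k+1}/\rho(k)$. The easy direction of the higher-order Cheeger inequality gives $\lambda_k\le2\rho(k)\le4/\Upsilon(k)$. We call $G$ **$\Upsilon$-clustered** if

$$\lambda_{k+1}\ge\lambda,\qquad\Upsilon(k)\ge\Upsilon,\qquad\pi(S_i)\in[1/(2k),2/k]\ \text{ for all }i.$$

Let $F:\mathbb R^k\to L^2(\pi)$ have as columns the bottom $k$ orthonormal eigenfunctions of $I-D_G^{-1}A_G$. Its range is $\mathcal E$, and its rows $F(v)$ form the spectral embedding. Put $\bar g_i\triangleq\mathbf 1_{S_i}/\sqrt{\pi(S_i)}$ and $p_i\triangleq F^*\bar g_i/\sqrt{\pi(S_i)}$.

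**Lemma 2.1** (Macgregor & Sun, 2022, Theorem 1 and Lemma 4.1). *We have*

$$\|\bar g_i-FF^*\bar g_i\|^2\le\frac1{\Upsilon(k)},\qquad\sum_i\sum_{v\in S_i}\pi(v)\|F(v)-p_i\|^2\le\frac k{\Upsilon(k)}.$$

If $\Upsilon(k)\ge2k$, the matrix $[F^*\bar g_1,\dots,F^*\bar g_k]$ therefore has smallest singular value at least $1/\sqrt2$. In particular, $\|p_i-p_j\|\ge1$ for $i\ne j$.

### 2.3 The Query Model

An algorithm knows $n$, $k$ and $\lambda$. It chooses vectors $x\in\mathbb R^n$, adaptively and possibly at random, and receives $A_Gx$ exactly. Only these products are counted. One product gives the degrees, after which products with the Laplacians and walk matrices cost one query each.

### 2.4 Standard Tools

**Lemma 2.2** (Ledoux & Talagrand, 1991). *Let $\mathcal K$ be the image of a Euclidean unit ball under a linear map into $L^2(\pi)$ of Hilbert–Schmidt norm $r$. For independent $v_1,\dots,v_m\sim\pi$,*

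$$\mathbb E\sup_{f\in\mathcal K}\Big|\frac1m\sum_j|f(v_j)|-\|f\|_1\Big|\le\frac{4r}{\sqrt m}.$$

*Every $\varepsilon$-separated subset of $\mathcal K$ has size $\exp(O(r^2/\varepsilon^2))$.*

The first statement is symmetrization and contraction, since the Rademacher average of $\mathcal K$ is at most $r/\sqrt m$. The second is Sudakov's inequality, since the Gaussian width is at most $r$.

**Lemma 2.3.** *(i)* (Marcus et al., 2018) *For all $N$ and $R\ge3$, there is a doubly stochastic $N\times N$ matrix $H$ with entries in $\mathbb Z/R$ and $\|H-\mathbf 1\mathbf 1^\top/N\|\le2/\sqrt R$.*

*(ii)* (Bordenave & Collins, 2019) *For fixed $D\ge3$, the sum of $D$ independent uniform permutation matrices whp has norm at most $2\sqrt{D-1}+o(1)$ on $\mathbf 1^\perp$.*

## 3 MAIN RESULT AND ALGORITHM

**Theorem 3.1** (Main Result). *Fix $k\ge2$ and $\lambda\in(0,1)$. There are constants $c,\Upsilon_0>0$ with the following properties.*

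1. *For $n$ divisible by $2k$, there is a distribution on $2^{\sqrt{\log n}}$-clustered graphs on which every algorithm making at most $c\sqrt{\log n}$ products fails. Whp its output $\{A_i\}_{i=1}^k$ satisfies, under every numbering,*
$$\sum_i\mathrm{vol}(A_i\triangle S_i)\ge\big(2-2/k-o(1)\big)\mathrm{vol}(G).$$
2. *There is an algorithm making $O(\sqrt{\log n})$ products that, on every $\Upsilon_0$-clustered graph, whp returns an embedding $\tilde F$ and a suitably numbered partition with*
$$\min_{O\text{ orthogonal}}\|\tilde FO-F\|_{\rm HS}\le2^{-\sqrt{\log n}},\qquad\sum_i\mathrm{vol}(A_i\triangle S_i)=O\Big(\frac1{\Upsilon(k)}+2^{-\sqrt{\log n}}\Big)\mathrm{vol}(G).$$

The error in Part 1 is that of a uniformly random labelling.

### 3.1 Description of the Algorithm

Let $a$ be the least integer with $(1-\lambda/2)^a\le2^{-300}$, and define

$$M\triangleq\big((I+D_G^{-1}A_G)/2\big)^a,\qquad S\triangleq M^t.$$

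The kernel $h_j(u,v)=M^j(u,v)/\pi(v)$ of $M^j$ is symmetric and nonnegative, and $\|h_j(u,\cdot)\|_1=1$. Write $h=h_t$.

We split $S$ according to the size of its entries. Let $\theta_0\triangleq\tau^{300}$. A *scale* is a power of two $\theta\in[\theta_0,n^2]$, and there are $L\le2\log n$ scales. Define entrywise

$$Q_\theta\triangleq\min(h,2\theta)-\min(h,\theta),\qquad T\triangleq\sum_\theta Q_\theta,\qquad Q_{\rm lo}\triangleq\min(h,\theta_0),$$

and let $Q_{\rm hi}\triangleq S-Q_{\rm lo}-T$.

A *batch of sparsity $s$* consists of $\theta/s$ landmarks for every scale $\theta$, all drawn independently from $\pi$. For a landmark $u_i$ of scale $\theta_i$, write $m_i=\theta_i/s$. Lemma 4.1 supplies an approximation $\hat Q_i$ to each column $Q_{\theta_i}(u_i,\cdot)$. The algorithm proceeds as follows.

1. *Landmarks.* Draw a batch of sparsity $\tau^{20}$, and define
$$Ux\triangleq\sum_i\frac{x_i\hat Q_i}{\sqrt{m_i}},\qquad K\triangleq UU^*,\qquad\mathcal F\triangleq\Big\{\sum_i\frac{y_i\hat Q_i}{m_i}:|y_i|\le1\Big\}.$$
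2. *Estimation.* Compute estimates $b(f)$ of $\langle f,Tf\rangle$ by Lemma 4.2. Choose any operator $\tilde T$ with $\|\tilde T\|_{\rm HS}\le2\tau^{150}$ and $|\langle f,\tilde Tf\rangle-b(f)|\le2\tau^{-19}$ for all $f\in\mathcal F$. Abort if there is none.
3. *Small entries.* Draw $w_1,\dots,w_{m_0}\sim\pi$ independently, with $m_0=\tau^{200}$. Define implicitly
$$e_j\triangleq h(w_j,\cdot)\min\Big\{1,\frac{\theta_0}{\sum_lh(w_l,\cdot)}\Big\},\qquad Bg\triangleq\Big(\frac{\langle e_j,g\rangle}{\sqrt{m_0}}\Big)_{j\le m_0}.$$
4. *Starting vectors.* Let $Zg\triangleq(Bg,\,BKg,\,\tilde TKg)$. Compute $x_j=Z^*\xi_j$ for independent standard Gaussian vectors $\xi_1,\dots,\xi_k$.
5. *Embedding.* Let $\tilde F$ be an orthonormal basis of the span of $Sx_1,\dots,Sx_k$.
6. *Partition.* Return an optimal $\pi$-weighted $k$-means partition of the points $\tilde F(v)$.

### 3.2 Further Discussion

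The square root has the same origin in both bounds. In $O(t)$ steps a walk amplifies the cluster signal by $2^{\Theta(t)}$, which pays for using landmarks that are sparse by a similar factor. A vertex near such a landmark then learns $\Theta(t)$ bits per product. Identifying the landmark takes $\log n$ bits, and so $t^2\approx\log n$.

The assumption $\lambda_{k+1}=\Omega(1)$ is implicit in the analysis of SCNM: Equation (11) of Anonymous (2027) needs it to conclude that $O(\log n)$ steps suffice. Real weights are essential for the lower bound, because the query $(1,2,4,\dots)$ reveals an unweighted graph completely.

Part 2 shows that Part 1 cannot be improved, but it does not give a faster running time. Step 2 is an exhaustive search, and the constants are large. We leave open the optimal dependence on $k$ and $\lambda$.

## 4 APPROXIMATION GUARANTEE OF THE ALGORITHM

This section proves Part 2 of Theorem 3.1, with the lemmas proved in Appendix A. Take $\Upsilon_0\ge\max(2k,8a)$. Then $(1-\lambda_k/2)^a\ge3/4$, so

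$$S\succeq\tau^{-1/2}I\ \text{ on }\mathcal E,\qquad0\preceq S\preceq\tau^{-300}I\ \text{ on }\mathcal E^\perp.\tag{1}$$

Each piece of $S$ lies entrywise between $0$ and $h$. Since $h(u,v)\le1/\pi(v)$, the entry $Q_{\rm hi}(u,v)$ vanishes unless $\pi(v)<n^{-2}$. Hence

$$\|Q_\theta\|\le1,\quad\|Q_\theta\|_{\rm HS}^2\le\theta,\quad\|Q_{\rm lo}\|_{\rm HS}^2\le\theta_0,\quad|\langle g,Q_{\rm hi}g\rangle|\le\|g\|_\infty^2/n.\tag{2}$$

### 4.1 Analyzing the Embedding

The first lemma recovers a whole batch of columns for the price of a constant number of walks.

**Lemma 4.1** (Batched columns). *For a batch of sparsity $s\in\{\tau^{20},\tau^{80}\}$, $300at$ products suffice to compute functions $\hat Q_i$ with pairwise disjoint supports such that*

$$0\le\hat Q_i\le Q_{\theta_i}(u_i,\cdot),\qquad\mathbb E\|Q_{\theta_i}(u_i,\cdot)-\hat Q_i\|_1\le\tau^{12}/s.$$

We have $\hat Q_i\le\theta_i$ and $\|\hat Q_i\|_1\le1$, so disjointness gives

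$$\|K\|\le\tau^{20},\qquad\|f\|_\infty\le\tau^{20}\quad\text{for all }f\in\mathcal F.\tag{3}$$

A batch covers only a small part of the graph. Even so, two more batches determine the quadratic form of $T$ on all of $\mathcal F$.

**Lemma 4.2** (Uniform estimation). *From two further independent batches of sparsity $\tau^{80}$, one can compute $b$ such that whp $|b(f)-\langle f,Tf\rangle|\le\tau^{-19}$ for every $f\in\mathcal F$.*

The next lemma shows that the starting vectors have correlation $2^{-O(t)}$ with $\mathcal E$. A random vector would have correlation about $n^{-1/2}$.

**Lemma 4.3** (Warm start). *Whp Step 2 does not abort, $\|Z\|_{\rm HS}\le\tau^{171}$, and $\|Z\phi\|\ge\tau^{-36}\|\phi\|$ for every $\phi\in\mathcal E$.*

Let $X=[x_1,\dots,x_k]$. By Markov's inequality, $\|X\|\le\tau^{172}$ whp. The singular value decomposition of $ZF$ expresses $F^*X$ as a matrix with singular values at least $\tau^{-36}$, times a $k\times k$ standard Gaussian matrix. Hence $\sigma_{\min}(F^*X)\ge\tau^{-37}$ whp.

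By (1), for every unit $y\in\mathbb R^k$ the vector $SXy$ has a component of norm at least $\tau^{-38}$ in $\mathcal E$, and at most $\tau^{-128}$ in $\mathcal E^\perp$. All principal angles $\alpha_j$ between $\tilde F$ and $F$ are thus at most $\tau^{-90}$, and

$$\min_O\|\tilde FO-F\|_{\rm HS}^2=\sum_j2(1-\cos\alpha_j)\le\tau^{-2}.\tag{4}$$

### 4.2 Bounding the Misclassified Volume

Rotate $\tilde F$ by the minimizer in (4), which does not affect $k$-means, and put $\eta=1/\Upsilon(k)+\tau^{-2}$. By Lemma 2.1 and (4), assigning each $S_i$ to $p_i$ costs $O(\eta)$. The optimal solution costs no more. If it assigns $v$ to the centre $z(v)$, the triangle inequality gives

$$\sum_i\sum_{v\in S_i}\pi(v)\|z(v)-p_i\|^2=O(\eta).$$

Call $v\in S_i$ bad if $\|z(v)-p_i\|\ge1/2$. The bad vertices have mass $O(\eta)$, which is below $1/(2k)$ when $\Upsilon_0$ is large. Each of the $k$ disjoint open balls of radius $1/2$ about the $p_i$ therefore contains exactly one centre. With the corresponding numbering, only bad vertices are misclassified.

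### 4.3 Counting the Products

The three batches use $900at$ products. The sum $\sum_lh(w_l,\cdot)$ takes one application of $S$, and so does each of the $2k$ applications of $B^*$. The operators $K$ and $\tilde T$ are explicit, and Step 5 applies $S$ another $k$ times. Including the degrees, the total is $1+(901+3k)at=O(\sqrt{\log n})$. This proves Part 2.

## 5 THE LOWER BOUND

This section proves Part 1, with the lemmas proved in Appendix B. We hide sparse random clusters under light noise. We then show that an exact product reveals little more than the colours of each vertex's neighbours, under a colouring with few colours.

### 5.1 The Hard Distribution

Let $N=n/2$, and fix $D\ge3$ with $1-2/\sqrt D\ge\lambda$. Choose $\sigma:[N]\to[k]$ uniformly among labellings with equal classes. Choose independent uniform $\sigma$-preserving permutations $\omega=(\omega_1,\dots,\omega_D)$, and let $\Pi$ be the sum of their matrices.

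Take $H$ from Lemma 2.3 with $R=\tau^6$, and let $\Gamma,\Gamma'$ be independent $N\times N$ standard Gaussian matrices. With $\sqrt H$ and $\circ$ taken entrywise, put

$$W\triangleq\Pi+\frac1\tau\Big(H+\frac{\mathbf 1\mathbf 1^\top}N\Big)+\tau^{-5}\sqrt H\circ\Gamma+N^{-3}\Gamma',\qquad A_G\triangleq\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$

The $i$-th *planted cluster* consists of both copies of $\sigma^{-1}(i)$.

**Lemma 5.1.** *Whp $W$ is nonnegative, $G$ is $2^{\sqrt{\log n}}$-clustered, all degrees are $D+o(1)$, and every optimal partition differs from the planted one on $o(n)$ vertices.*

We analyse the unconditioned distribution. Conditioning on this event changes all probabilities by $o(1)$.

### 5.2 Colour Queries

For a colouring $\chi$ of $[N]$, the *$\chi$-type* of $\omega$ lists the colours $\chi(\omega_d(u))$ and $\chi(\omega_d^{-1}(u))$ for all $u$ and $d$. A *colour strategy* adaptively chooses colourings $\chi_1,\dots,\chi_q$, each refining the previous one, and learns the type of $\omega$ under each. It then outputs a colouring $\hat\chi$. All these colourings have at most $N^{1/4}$ colours.

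Let $\mathsf I$ denote mutual information in nats. Put $\mathcal I(\chi)\triangleq N\,\mathsf I(\sigma(u);\chi(u))$, where $\sigma$ and $\chi$ are held fixed and $u$ is uniform in $[N]$.

**Lemma 5.2** (Growth of information). *For $q\le t$ and $y\ge N^{2/3}$, every randomized colour strategy satisfies*

$$\Pr\big[\mathcal I(\hat\chi)>(5D)^qy\big]\le e^{-y/2}.$$

**Lemma 5.3** (Masking). *For every $X\in\mathbb R^{N\times j}$ with $j\le t$ orthonormal columns, there are at most $\tau^8$ halfspaces in $\mathbb R^j$ with the following property. Suppose that rows of $X$ with the same $\chi$-colour lie in the same halfspaces. Then the permutation tuples of any given $\chi$-type can be divided into at most $e^{N/\tau}$ groups, such that for any two tuples in one group the laws of $(WX,W^\top X)$ have KL divergence at most $N/\tau$.*

### 5.3 From Products to Colour Queries

A product with $A_G$ can be simulated by two queries of the form $x\mapsto(Wx,W^\top x)$. We fix the algorithm's coins and apply Gram–Schmidt. It then suffices to consider a deterministic algorithm making

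$$q=\lfloor t/(100\log(5D))\rfloor$$

orthonormal queries of this form. Let $X_j$ hold the first $j$ queries. Let $\hat\chi(u)$ be the pair of output labels of the two copies of $u$.

**The colourings.** Colour each row of $X_j$ by its membership in the halfspaces that Lemma 5.3 gives for $X_1,\dots,X_j$. The resulting colourings $\chi_j$ are nested. They come from at most $t\tau^8$ halfspaces in dimension at most $q$. By the standard bound for hyperplane arrangements, the number of colours is at most

$$(t\tau^8+1)^q\le2^{9tq}\le2^{0.09t^2}\le N^{1/4}.$$

**The simulation.** In round $j$, a simulator asks for the $\chi_j$-type of $\omega$. It picks one of the groups of that type uniformly, and a fixed representative $\omega'$ of the group. It draws the $j$-th answer from its conditional law given the earlier answers, computed for the tuple $\omega'$ and the fixed queries $X_j$.

The simulator and the algorithm together form a colour strategy. Let $y=N/\sqrt\tau$, and let $E$ be the event $\mathcal I(\hat\chi)>N\tau^{-0.49}$. Since $(5D)^q\le\tau^{0.01}$, Lemma 5.2 gives $\Pr_{\rm sim}[E]\le e^{-y/2}$.

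**The cost of simulation.** Given $(\sigma,\omega)$ and the earlier answers, the true $j$-th answer has the same form of conditional law, with $\omega$ in place of $\omega'$. This holds because the queries are functions of the earlier answers.

For fixed $X_j$, the laws of $(WX_j,W^\top X_j)$ under different tuples are Gaussians with the same covariance. Because of $\Gamma'$, they also have the same support. The divergence between two such conditional laws therefore does not depend on the values conditioned on. By the chain rule, it is at most the divergence between the joint laws. This is at most $N/\tau$ when $\omega'$ is in the group of $\omega$.

The simulator picks that group with probability at least $e^{-N/\tau}$, so each round contributes at most $2N/\tau$. The joint laws of $(\sigma,\omega,\text{answers})$ thus satisfy $\mathrm{KL}(\text{true}\,\|\,\text{sim})\le2qN/\tau$. By data processing,

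$$\Pr_{\rm true}[E]\le\frac{2qN/\tau+\ln2}{y/2}=o(1).$$

Outside $E$, Pinsker's inequality shows that every function of $\hat\chi(u)$ agrees with $\sigma(u)$ for at most a $1/k+o(1)$ fraction of $u$. This covers the output on either side of the graph, under every numbering. Lemma 5.1 converts the statement to volumes and optimal clusters, which proves Part 1. □

## A OMITTED DETAILS FROM SECTION 4

### A.1 Proof of Lemma 4.1

**Encoding.** There are at most $n^2\le\tau^t$ landmarks. Give them distinct polynomials $g_i$ of degree below $t$, with coefficients in $\{0,\dots,\tau-1\}$. Let $R=100t$, and write $[\cdot]$ for truncation to degree at most $R$. For a vertex $v$, put

$$H_i(z)=\frac1{\theta_i}\sum_{r=0}^Rh_r(u_i,v)z^r,\qquad X_i=\frac{h(u_i,v)}{\theta_i}.$$

For any polynomials $P_i=\sum_rP_{i,r}z^r$, consider the recurrence

$$y_{-1}=0,\qquad y_r=My_{r-1}+\sum_i\frac{P_{i,r}}{\theta_i\pi(u_i)}\mathbf 1_{u_i}\qquad(0\le r\le R).$$

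It uses $aR$ products, and gives $\sum_ry_r(v)z^r=[\sum_iP_iH_i]$ at every $v$. Run it with $P_i=1$, $P_i=g_i$ and $P_i=g_i^2$. From the three results we know $\sum_jX_j$, $\sum_jH_j(1)$ and, by expanding the square, every polynomial

$$V_i=\Big[\sum_{j\ne i}(g_j-g_i)^2H_j\Big].$$

**Decoding.** The coefficients of $(g_j-g_i)^2$ have absolute sum at most $\tau^3$. On $[0,1/2]$, the truncation in $V_i$ therefore changes the value by at most $2^{-R}\tau^3\sum_jH_j(1)$. On the same interval, $H_j(z)\ge X_jz^t$.

For $j\ne i$, the integral $\int_0^{1/2}(g_j-g_i)^2z^t\,dz$ is a positive rational whose denominator divides $2^{3t}\operatorname{lcm}(1,\dots,3t)$. Since $\operatorname{lcm}(1,\dots,r)<3^r$ (Hanson, 1972), the integral is at least $\tau^{-8}$. Hence the known quantity

$$E_i\triangleq\tau^8\Big(\int_0^{1/2}V_i(z)\,dz+2^{-R}\tau^3\sum_jH_j(1)\Big)$$

satisfies

$$\sum_{j\ne i}X_j\le E_i\le\tau^{11}\Big(2\sum_{j\ne i}H_j(1)+2^{-R}H_i(1)\Big).$$

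Set $\hat X_i=(\sum_jX_j-2E_i)_+$. Then

$$X_i-2E_i\le\hat X_i\le\Big(X_i-\sum_{j\ne i}X_j\Big)_+,$$

so at most one $\hat X_i$ is positive. Define $\hat Q_i(v)=\theta_i\big(\min(\hat X_i,2)-\min(\hat X_i,1)\big)$. These functions have disjoint supports, and

$$0\le Q_{\theta_i}(u_i,v)-\hat Q_i(v)\le2\theta_iE_i\,\mathbf 1[X_i>1].$$

**Error.** We have $\Pr[X_i>1]\le1/\theta_i$, $\mathbb EH_j(1)=(R+1)/\theta_j$ and $\sum_j1/\theta_j=L/s$. Since the landmarks are independent, the expected error at $v$ is at most

$$2\tau^{11}(R+1)\big(2L/s+2^{-R}\big)\le\tau^{12}/s.$$

Averaging over $v\sim\pi$ completes the proof. □

### A.2 Proof of Lemma 4.2

Fix a scale $\theta$, and write $Q=Q_\theta$ and $m=\theta/\tau^{80}\ge\tau^{220}$. Each event below fails with probability at most $\tau^{-1+o(1)}$, so whp all of them hold at every scale.

**The class $Q\mathcal F$ is small.** The class $\mathcal F$ lies in the image under $U$ of the ball of radius $\sqrt L$. Lemma 2.2 therefore applies to $Q\mathcal F$ with $r^2=L\|QU\|_{\rm HS}^2$. The kernel $Q$ is nonnegative and $0\le\hat Q_i\le h(u_i,\cdot)$. By (1) and (2),

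$$\mathbb E\|QU\|_{\rm HS}^2=\sum_i\frac{\mathbb E\|Q\hat Q_i\|^2}{m_i}\le L\|QS\|_{\rm HS}^2\le L(k+\tau^{-600}\theta).$$

Markov's inequality gives $r^2\le\tau\theta/\theta_0=m\tau^{-219}$. We condition on a first batch with this property.

Let $\hat Q'_j$ and $\hat Q''_j$, for $j\le m$, be the computed columns of scale $\theta$ in the two new batches. By Lemma 4.1 and Markov's inequality, their average $L^1$ error in each batch is at most $\tau^{-67}$.

**An explicit cover.** Put $\varepsilon=\tau^{-40}$ and

$$\hat d(f,f')=\frac1m\sum_j|\langle\hat Q'_j,f-f'\rangle|.$$

With exact columns, Lemma 2.2 and $\mathcal F-\mathcal F=2\mathcal F$ bound the expected uniform deviation of $\hat d$ from $\|Q(f-f')\|_1$ by $8\tau^{-109}$. By (3), the column errors add at most $2\tau^{-47}$. So the deviation is at most $\varepsilon$ for all $f,f'\in\mathcal F$.

Choose a maximal set $\mathcal G\subseteq\mathcal F$ whose pairwise $\hat d$-distances exceed $2\varepsilon$. The functions $Qg$, for $g\in\mathcal G$, are $\varepsilon$-separated in $L^1$, and hence in $L^2$. By Lemma 2.2,

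$$\ln|\mathcal G|=O(m\tau^{-139}).$$

Assign to each $f\in\mathcal F$ some $g\in\mathcal G$ with $\hat d(f,g)\le2\varepsilon$. Since $Q$ is symmetric,

$$|\langle f,Qf\rangle-\langle g,Qg\rangle|=|\langle f+g,Q(f-g)\rangle|\le2\tau^{20}\cdot3\varepsilon=6\tau^{-20}.$$

**Testing the cover.** Let $v_j$ be the landmarks of the last batch, which are independent of $\mathcal G$. Set

$$b_\theta(f)=\frac1m\sum_jg(v_j)\langle\hat Q''_j,g\rangle.$$

With exact columns, this averages independent variables of mean $\langle g,Qg\rangle$ and absolute value at most $\tau^{40}$. By Hoeffding's inequality, a deviation above $\tau^{-20}$ has probability at most $2\exp(-m\tau^{-120}/2)$. This permits a union bound over $\mathcal G$. The column errors add at most $\tau^{-27}$.

Thus $|b_\theta(f)-\langle f,Qf\rangle|\le8\tau^{-20}$ on $\mathcal F$, and $b=\sum_\theta b_\theta$ has the required accuracy. □

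### A.3 Proof of Lemma 4.3

**Step 2 succeeds.** The operator $SFF^*-Q_{\rm lo}$ has Hilbert–Schmidt norm at most $\sqrt k+\tau^{150}$. By (1)–(3), its quadratic form on $\mathcal F$ differs from that of $T$ by at most $\tau^{40}(\tau^{-300}+1/n)$. On the event of Lemma 4.2 it is therefore a valid choice, and every valid choice satisfies

$$|\langle f,(\tilde T-T)f\rangle|\le3\tau^{-19}\quad\text{for all }f\in\mathcal F.\tag{5}$$

Since $0\le e_j\le Q_{\rm lo}(w_j,\cdot)$, we have $\|B\|_{\rm HS}\le\tau^{150}$. With (3), this gives $\|Z\|_{\rm HS}\le\tau^{171}$.

**Bounded representatives.** Let $\phi\in\mathcal E$ be a unit vector. By Lemma 2.1 and (1), there is a unique $z\in\mathrm{span}\{\bar g_i\}$ with $FF^*Sz=\phi$, and $\|z\|\le\sqrt{2\tau}$. Balance gives $\|z\|_\infty\le\sqrt{2k}\|z\|\le\tau$. Put $\psi=Sz$ and $g=K\psi/\tau$, both linear in $\phi$. Then

$$\|\psi\|_\infty\le\tau,\qquad\|\psi-\phi\|\le\tau^{-299},\qquad g\in\mathcal F.$$

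The last statement holds because $|\langle\hat Q_i,\psi\rangle|\le\tau$.

**Two sampling estimates.** For fixed $f,f'$ bounded by $\tau$, Lemma 4.1 and a variance bound at each scale give

$$\mathbb E\Big|\sum_i\frac{f(u_i)\langle\hat Q_i,f'\rangle}{m_i}-\langle f,Tf'\rangle\Big|\le L\tau^2(\tau^{-8}+\tau^{-140}).$$

Next, $x\mapsto\min(1,\theta_0/x)$ is $1/\theta_0$-Lipschitz, so

$$0\le Q_{\rm lo}(w_j,\cdot)-e_j\le h(w_j,\cdot)\sum_{l\ne j}h(w_l,\cdot)/\theta_0.$$

The right side has expected $L^1$ norm at most $m_0/\theta_0=\tau^{-100}$. Hence, for $f,f'$ bounded by $\tau^{20}$ and independent of the $w_j$,

$$\mathbb E\Big|\frac1{m_0}\sum_jf(w_j)\langle e_j,f'\rangle-\langle f,Q_{\rm lo}f'\rangle\Big|\le2\tau^{-60}.$$

Apply Markov's inequality to the $O(k^2)$ pairs of functions $\psi$ and $g$ arising from an orthonormal basis of $\mathcal E$. By bilinearity and Cauchy–Schwarz, whp every unit $\phi\in\mathcal E$ satisfies

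$$\langle\psi,T\psi\rangle\le\tau\sqrt L\,\|U^*\psi\|+\tau^{-5},\tag{6}$$

$$\langle f,Q_{\rm lo}f\rangle\le\|f\|_\infty\|Bf\|+\tau^{-59}\quad\text{for }f\in\{\psi,g\}.\tag{7}$$

**Every direction is detected.** We claim that $\|Z\psi\|\ge\tau^{-35}$. This is immediate if $\|B\psi\|\ge\tau^{-2}$.

Otherwise, combine $\langle\psi,S\psi\rangle\ge\tau^{-1/2}$ with (2) and (7) to get $\langle\psi,T\psi\rangle\ge\tau^{-1}$. Then (6) gives $\|U^*\psi\|\ge\tau^{-3}$, so $\langle g,\psi\rangle=\|U^*\psi\|^2/\tau\ge\tau^{-7}$. Hence $\langle g,\phi\rangle\ge\tau^{-7}/2$. By (1)–(3), (5) and (7),

$$\tau^{-15}\le\langle g,Sg\rangle\le\tau^{20}\big(\|Bg\|+\|\tilde Tg\|\big)+4\tau^{-19}.$$

One of the two norms is thus at least $\tau^{-36}$. Since $K\psi=\tau g$, the claim follows. Finally,

$$\|Z\phi\|\ge\tau^{-35}-\tau^{171}\tau^{-299}\ge\tau^{-36}.\qquad\square$$

## B OMITTED DETAILS FROM SECTION 5

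In this appendix, vector norms are unweighted and $\|\cdot\|_F$ is the Frobenius norm.

### B.1 Proof of Lemma 5.1

Whp all entries of $\Gamma$ and $\Gamma'$ are at most $\tau$ in absolute value. Since $\sqrt{H_{uv}}\le\tau^3H_{uv}$, the matrix $W-\Pi$ is then nonnegative, with row and column sums at most $4/\tau$. The degrees lie in $[D,D+4/\tau]$, and the planted partition shows that $\rho(k)=O(1/\tau)$.

The combinatorial Laplacian of $G$ dominates that of the bipartite graph defined by $\Pi$. By Lemma 2.3, the latter whp has spectral gap at least $D-2\sqrt{D-1}-o(1)$ on every planted cluster. Hence $\lambda_{k+1}\ge1-2/\sqrt D\ge\lambda$, and $\Upsilon(k)=\Omega(\tau)$ exceeds $2^{\sqrt{\log n}}$.

Let $C_1,\dots,C_k$ be the planted clusters, and let $A$ be a part of an optimal partition. Its cut has weight $O(|A|/\tau)$, so the same gap gives

$$\sum_i\min(|A\cap C_i|,|C_i\setminus A|)=O(|A|/\tau).$$

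Thus $A$ differs in $O(|A|/\tau)$ vertices from the union of those $C_i$ of which it holds a strict majority. These $k$ unions are nonempty and disjoint, so each is a single planted cluster. In particular, the optimal partition is almost balanced. □

### B.2 Proof of Lemma 5.2

Fix the strategy's coins, and let $\chi_0$ be constant. We use the standard estimate

$$(m+1)^{-r}e^{m\mathsf H}\le\binom m{m_1,\dots,m_r}\le e^{m\mathsf H},\tag{8}$$

where $\mathsf H$ is the entropy of $(m_i/m)_i$.

Consider a uniform bijection between two $m$-sets coloured with $r_1$ and $r_2$ colours. Let $\iota$ be the empirical mutual information between the colours of an element and its image. By (8), each table of joint counts has probability at most $(m+1)^{r_2}e^{-m\iota}$. Summing over tables gives

$$\mathbb Ee^{m\iota}\le(m+1)^{2r_1r_2}.\tag{9}$$

Write $\Lambda=(N+1)^{2k\sqrt N}$, so that $\ln\Lambda=o(y)$.

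**Information is bounded by likelihood.** In the *null model*, the $\omega_d$ are uniform permutations independent of $\sigma$. Let $\ell_j$ be the log-likelihood ratio of the pair ($\sigma$, first $j$ answers), for the planted model against the null model. Thus $\ell_0=0$.

Let $\chi$ be a colouring with at most $\sqrt N$ colours that is determined by the first $j$ answers. Under the null model it is independent of $\sigma$, so (9) gives $\mathbb E_{\rm null}e^{\mathcal I(\chi)}\le\Lambda$. Under the planted model, therefore, $\mathbb Ee^{\mathcal I(\chi)-\ell_j}\le\Lambda$. Except with probability $\Lambda e^{-y}$,

$$\mathcal I(\chi)\le\ell_j+y.\tag{10}$$

**Likelihood is bounded by information.** For uniform $u\in[N]$, let $\Sigma=\sigma(u)$ and $O_{j,d}=(\chi_j(u),\chi_j(\omega_du))$. For each $d$, let $n_o$ count the $u$ with $O_{j,d}=o$, and let $n_{o,i}$ count those that also have label $i$.

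The colourings are nested, so a given transcript occurs exactly when $\omega$ has its final type. That type has null probability $\prod_d(\prod_on_o!/N!)$. Given a compatible $\sigma$, its planted probability is $\prod_d(\prod_{o,i}n_{o,i}!/(N/k)!^k)$. By (8),

$$\ell_j\le\sum_d\big(N\,\mathsf I(\Sigma;O_{j,d})+y\big).\tag{11}$$

**One round.** Fix $j$ and $d$, and put

$$O=O_{j,d},\qquad\alpha=(\chi_{j+1}(u),\chi_j(\omega_du)),\qquad\beta=(\chi_j(u),\chi_{j+1}(\omega_du)).$$

Each of $\alpha$ and $\beta$ determines $O$, and together they determine $O_{j+1,d}$. By the chain rule,

$$\mathsf I(\Sigma;\beta\mid\alpha)\le\mathsf I(\Sigma,\alpha;\beta\mid O)\le\mathsf I(\Sigma;\beta)+\mathsf I(\alpha;\beta\mid O,\Sigma).$$

Consequently,

$$\mathsf I(\Sigma;O_{j+1,d})\le\mathsf I(\Sigma;\alpha)+\mathsf I(\Sigma;\beta)+\mathsf I(\alpha;\beta\mid O,\Sigma).\tag{12}$$

The colouring $\alpha$ is determined by the first $j$ answers. So is $\beta$ after the substitution $v=\omega_du$, which preserves $\sigma$. Thus (10) bounds each of the first two terms by $(\ell_j+y)/N$.

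For the last term, condition on $\sigma$ and the first $j$ answers. Then $\omega_d$ consists of independent uniform bijections, one for each value of $(O,\Sigma)$. Their tables of $\chi_{j+1}$-colours have at most $k\sqrt N$ cells in total. By (9),

$$\mathbb E\exp\big(N\,\mathsf I(\alpha;\beta\mid O,\Sigma)\big)\le\Lambda.$$

The last term is therefore at most $y/N$, except with probability $\Lambda e^{-y}$.

On these events, (11) and (12) give $\ell_{j+1}\le2D(\ell_j+y)+2Dy$. By induction, $\ell_j+y\le(5D)^jy$. One more use of (10) gives $\mathcal I(\hat\chi)\le(5D)^qy$. The total failure probability is at most $(3Dq+1)\Lambda e^{-y}\le e^{-y/2}$. □

### B.3 Proof of Lemma 5.3

**Removing outliers.** For $J\subseteq[N]$, let $X_J$ be $X$ with the rows outside $J$ set to zero. Start with $J=[N]$, and repeatedly delete any $v\in J$ whose row $X_v$ satisfies

$$X_v^\top(X_J^\top X_J+N^{-20}I)^{-1}X_v>\tau^2/N.$$

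Each deletion multiplies $\det(X_J^\top X_J+N^{-20}I)$ by at most $1-\tau^2/N$. This determinant stays in $[N^{-20j},2^j]$, so at most $21tN\ln N/\tau^2$ rows are deleted.

Split the singular value decomposition of the final $X_J$ at $N^{-10}$. This gives

$$X_J=YR+E,\qquad Y^\top Y=NI_r,\qquad\|R\|\le1,\qquad\|E\|\le N^{-10},$$

for some $r\le j$. The rows $Y_v$ vanish outside $J$. On $J$ they are a fixed linear function of $X_v$, and the stopping rule gives $\|Y_v\|^2\le2\tau^2$.

Our halfspaces compare each coordinate of this linear function with each multiple of $\tau^{-6}$ in $[-2\tau,2\tau]$. There are at most $\tau^8$ of them. If $v,v'\in J$ have the same colour, then $\|Y_v-Y_{v'}\|_\infty\le\tau^{-6}$.

**The noise covers almost all directions.** For a matrix $g$ supported on $J\times J$, define

$$\mathcal Mg=\big((\sqrt H\circ g)Y,\ (\sqrt H\circ g)^\top Y\big)\in\mathbb R^{J\times r}\times\mathbb R^{J\times r}.$$

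The diagonal blocks of $\mathcal M\mathcal M^*$ are $\sum_vH_{uv}Y_vY_v^\top$ and $\sum_uH_{uv}Y_uY_u^\top$. Its other nonzero blocks are $H_{uv}Y_vY_u^\top$ and their transposes.

We have $\frac1N\sum_vY_vY_v^\top=I$ and $\|H-\mathbf 1\mathbf 1^\top/N\|\le2\tau^{-3}$. The latter also gives $\|H\|_F^2\le5N\tau^{-6}$. Hence

$$\|\mathcal M\mathcal M^*-I\|_F^2\le8\tau^{-6}\sum_v\|Y_v\|^4+8\tau^4\|H\|_F^2\le72N/\tau^2.$$

Let $\mathcal P$ project onto the eigenspaces of $\mathcal M\mathcal M^*$ with eigenvalue below $1/2$. Its rank is at most $288N/\tau^2$.

**The groups.** Let $\Pi_J$ be the restriction of $\Pi$ to $J\times J$, and put $\zeta(\omega)=(\Pi_JY,\Pi_J^\top Y)$, which has norm at most $N$. Group the tuples of a given type according to:

- the values $\omega_d(u)$ and $\omega_d^{-1}(u)$, for all $d$ and all $u\notin J$;
- the coordinates of $\mathcal P\zeta(\omega)$ in an orthonormal basis of the range of $\mathcal P$, rounded down to multiples of $N^{-10}$.

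The natural logarithm of the number of groups is $O(tN\ln^2N/\tau^2)$, which is at most $N/\tau$.

**Tuples in one group are close.** Let $\omega,\omega'$ share a group, and put $\Delta=\Pi-\Pi'$. This matrix is supported on $J\times J$. For every $u$ and $d$, the vertices $\omega_d(u)$ and $\omega'_d(u)$ are either equal, or both in $J$ with the same colour. The same holds for the inverses. So $\delta=\zeta(\omega)-\zeta(\omega')=(\Delta Y,\Delta^\top Y)$ satisfies

$$\|\delta\|^2\le2NtD^2\tau^{-12},\qquad\|\mathcal P\delta\|\le N^{-9}.$$

By the definition of $\mathcal P$, there is $g$ with $\mathcal Mg=\delta-\mathcal P\delta$ and $\|g\|_F^2\le2\|\delta\|^2$.

The remainder $\Delta'=\Delta-\sqrt H\circ g$ is supported on $J\times J$. It satisfies $\|\Delta'\|_F\le N$ and $(\Delta'Y,\Delta'^\top Y)=\mathcal P\delta$. Since $X_J=YR+E$, both $\Delta'X$ and $\Delta'^\top X$ have Frobenius norm at most $2N^{-9}$. The matrix

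$$\Delta''=\Delta'XX^\top+XX^\top\Delta'(I-XX^\top)$$

has the same two products with $X$ as $\Delta'$, and $\|\Delta''\|_F\le4N^{-9}$.

Replacing $\omega'$ by $\omega$ thus changes $(WX,W^\top X)$ exactly as does shifting $(\Gamma,\Gamma')$ by $(\tau^5g,N^3\Delta'')$. By data processing, the KL divergence is at most half the squared norm of this shift. That is at most $2NtD^2\tau^{-2}+1\le N/\tau$. □
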